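\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf
Plug-and-Play Consensus of Passivity-Short Networks over Arbitrary Interfaces: Order-Optimal Local Tests
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies when local checks suffice to preserve input--output consensus as undirected networks of input feedforward passive systems are joined by sector-bounded links. The interface theorem of Su, Khong and Su covers two subnetworks with non-adjacent boundary nodes. We allow any number of subnetworks and any interface, and give a closed-form condition that contains theirs. We then determine how close a local test can come to the exact condition for robust consensus, which is positivity of a gain margin. For non-positive passivity indices and $k$ interface links, it suffices that each subnetwork, and the ball of radius $r\ge3$ around each link, have margin above $(\ln k+4)^2/(16(r-2)^2)$. Every interconnection whose own margin exceeds this threshold passes the test, whatever its size and degrees. No test of radius $r$ improves the order $\min\{1,\ln^2(2k)/r^2\}$, and our threshold is within four per cent of optimal when $k\to\infty$ and $\ln k=o(r)$. With the radius doubled, the loss does not accumulate under repeated plugging and unplugging.
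\end{abstract}

\section{Introduction}

Power grids, vehicle formations and sensor networks are often assembled from parts that were designed separately. Plug-and-play operation asks that such parts be joined on the strength of checks made near the new connections, without a model of the whole system \cite{qu,hallinan}. A useful check must be safe, and it should refuse few of the interconnections that would have worked.

For consensus, passivity is a standard source of safe checks. Passive agents tolerate arbitrarily strong diffusive coupling \cite{arcak}. Agents that are only input feedforward passive (IFP) may require the coupling to be weak. Proskurnikov and Mazo \cite{proskurnikov} bound the weighted degree of each node for linear couplings. Su, Khong and Su \cite{su2025} give an edgewise condition for sector-bounded couplings with noise, in which the links compensate for the shortage of passivity at the nodes. Distributed sufficient conditions are also available under relative dissipativity \cite{su2026b} and under link uncertainty \cite{mariano}.

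The work closest to ours is the network plug-and-play theorem of Su, Khong and Su \cite[Theorem~2]{su2026}. It joins two subnetworks that satisfy the edgewise condition, provided that the boundary nodes within each subnetwork are non-adjacent. More general interfaces and multiple subnetworks are left open there. The theorem does not bound its own conservatism, and the enlarged network need not satisfy the hypothesis required for a further connection. Peng and Liu \cite{peng} recently gave a general framework for the conservatism that limited information forces on any stability certificate. We are not aware of an earlier determination of this loss for interface tests as a function of their radius.

This paper gives such a determination. We first remove both structural restrictions of \cite{su2026} by a closed-form condition that is implied by theirs (Theorem~\ref{thm:closed}). Our main result (Theorem~\ref{thm:ball}) shows that the exact gain margin of the interconnection is determined, up to an explicit error, by the margins of the subnetworks and of the radius-$r$ balls around the $k$ interface links. For non-positive indices the error is $O(\ln^2(2k)/r^2)$, and positive indices multiply it by a locally defined factor. For non-positive indices we prove a lower bound of the same order for every test of radius $r$ (Theorem~\ref{thm:lower}). Thus, when the subnetworks are known to have a small margin $\eta$, a radius of order $\ln(2k)/\sqrt\eta$ is necessary and sufficient to admit safely all interconnections with margin $\eta$.

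The proofs draw on ideas from other fields. The upper bound adapts IMS localisation for Schr\"odinger operators \cite{cycon}, with exponential weights in the spirit of low-diameter graph decompositions \cite{miller}. Other comparisons of local and global spectra appear in \cite{gosset,jiang}. The lower bound is an indistinguishability argument, as in \cite{linial,peng}, built on the Ramanujan graphs of \cite{mss}.

\section{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set, $\one$ for the all-ones vector, and $x^+:=\max\{x,0\}$. The space $\Ltwoe$ consists of the signals on $[0,\infty)$ that are square integrable on bounded intervals. For such signals, $\langle x,y\rangle_T:=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2:=\langle x,x\rangle_T$.

\begin{definition}[\cite{desoer}]
A causal operator $H:\Ltwoe\to\Ltwoe$ is IFP with index $\nu\in\mathbb R$ if, for some $\delta\in\mathbb R$,
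\[
\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\delta,\quad\forall u\in\Ltwoe,\ \forall T\ge0 .
\]
\end{definition}

Graphs $\cG=(\cN,\cE)$ are finite, simple and undirected, and each edge is listed once. The incidence matrix for an arbitrary orientation is $D\in\mathbb R^{\cN\times\cE}$. For a node $i$ and an edge $f$, let $\dist(i,f)$ be the number of hops from $i$ to the nearer end of $f$. The \emph{ball} of radius $r$ around $f$ is the edge set
\[
\cB_r(f):=\{e\in\cE:\dist(i,f)<r\text{ for some end $i$ of }e\}.
\]
The \emph{overlap} of $\cI\subseteq\cE$ at radius $r$ is the maximum, over $e\in\cE$, of the number of $f\in\cI$ with $e\in\cB_r(f)$. It is at most $|\cI|$. For integers $r\ge3$ and $k\ge1$, put
\begin{equation}\label{eq:omega}
\theta:=\frac{\ln k+4}{2(r-2)},\qquad
\omega(r,k):=\frac12\Big(1-\frac1{\cosh\theta}\Big).
\end{equation}
Since $1/\cosh\theta\ge e^{-\theta^2/2}\ge1-\theta^2/2$, we have
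\begin{equation}\label{eq:omegabound}
\omega(r,k)\le\min\Big\{\frac12,\ \frac{(\ln k+4)^2}{16(r-2)^2}\Big\}.
\end{equation}
The following lemma supplies the slowly varying partition of unity behind our main result. It is proved in the Appendix.

\begin{lemma}\label{lem:partition}
Let $\emptyset\ne\cI\subseteq\cE$ have overlap at most $k$ at radius $r\ge3$. There are unit vectors $\xi_i\in\mathbb R^{\{0\}\cup\cI}$, $i\in\cN$, such that
\begin{enumerate}
\item $\xi_i(0)=0$ if $i$ is an end of an edge in $\cI$;
\item $\xi_i(f)=0$ if $f\in\cI$ and $\dist(i,f)\ge r$;
\item $\xi_i^\top\xi_j\ge1-2\omega(r,k)$ for all $(i,j)\in\cE$.
\end{enumerate}
\end{lemma}

\section{Problem description}

We use the model of \cite{su2026}. Each node $i$ of a connected graph $\cG$ carries a single-input single-output system $H_i$ that is IFP with index $\nu_i$. With $U$, $Y$ and $W$ the stacked inputs, outputs and noise signals, the network is
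\begin{equation}\label{eq:network}
y_i=H_iu_i,\qquad U=-D\,\Phi\big(D^\top(Y+W)\big).
\end{equation}
Here $\Phi$ applies a static map $\phi_e$ on each edge $e$, with $\phi_e(0)=0$ and
\[
0<\underline a_e\le\phi_e(x)/x\le a_e,\quad\forall x\ne0 .
\]
We call $a_e$ the \emph{gain} of $e$. Statements about \eqref{eq:network} refer to all of its solutions in $\Ltwoe$.

\begin{definition}
The network \eqref{eq:network} achieves input--output (IO) consensus \cite{su2026} if there are $\rho>0$ and $\sigma\ge0$ with
\begin{equation}\label{eq:io}
\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma
\end{equation}
for all $W\in\Ltwoe$ and $T\ge0$. The data $(\cG,\nu,a)$ achieve \emph{robust} IO consensus if every network with these indices and gains achieves IO consensus. The constants $\rho,\sigma$ may depend on the network.
\end{definition}

Any sufficient condition that uses only the graph, the indices and the gains certifies robust IO consensus. To quantify this property, define for $v\in\mathbb R^{\cE}$
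\[
|v|_a^2:=\sum_{e\in\cE}\frac{v_e^2}{a_e},\qquad
Q(v):=|v|_a^2+\sum_{i\in\cN}\nu_i(Dv)_i^2 .
\]

\begin{definition}
The \emph{margin} $\mu(\cF)$ of $\cF\subseteq\cE$ is the minimum of $Q(v)/|v|_a^2$ over all $v\ne0$ supported in $\cF$, with $\mu(\emptyset):=+\infty$.
\end{definition}

Let $A:=\mathrm{diag}\{a_e\}$ and $\Psi:=\mathrm{diag}\{\nu_i\}$, and let a subscript $\cF$ denote restriction to the edges in $\cF$. Then
\begin{equation}\label{eq:eig}
\mu(\cF)=\lambda_{\min}\big(I+A_\cF^{1/2}D_\cF^\top\Psi D_\cF A_\cF^{1/2}\big).
\end{equation}
Thus $\mu(\cF)$ depends only on the gains in $\cF$ and the indices at their ends. Enlarging $\cF$ cannot increase it, and the margin of a union of node-disjoint edge sets is the least of their margins. For $0<\eta<1$, the inequality $\mu(\cF)>\eta$ says that the margin stays positive when all gains are divided by $1-\eta$.

In the plug-and-play problem, $\cG$ consists of node-disjoint connected subnetworks $\cG_s=(\cN_s,\cE_s)$, $s=1,\dots,S$, and a non-empty set $\cI$ of \emph{interface links} between different subnetworks. A subnetwork may be a single node. The edges in $\cE_0:=\cE_1\cup\dots\cup\cE_S$ are \emph{internal}, and the ends of interface links are \emph{boundary nodes}. Apart from connectedness of $\cG$, nothing is assumed about $\cI$. The aim is to certify robust IO consensus from properties of the separate subnetworks and from data near each link.

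\section{Main Results}

Section~\ref{sec:exact} identifies the exact condition against which local tests are measured. Sections~\ref{sec:closed} and~\ref{sec:ball} give two interface tests, and Section~\ref{sec:lower} shows that the second is optimal in order for non-positive indices.

\subsection{Exact condition for robust consensus}\label{sec:exact}

The sufficiency part of the next statement is due to \cite{su2025,su2026}. We repeat the argument because it is needed again for changing graphs.

\begin{proposition}\label{prop:exact}
The data $(\cG,\nu,a)$ achieve robust IO consensus if and only if $\mu(\cE)>0$.
\end{proposition}

\begin{proof}
Let $V:=\Phi(D^\top(Y+W))$. The sector bound gives $V^\top D^\top(Y+W)\ge|V|_a^2$ at each time. Summing the IFP inequalities gives
\[
-\langle V,D^\top Y\rangle_T=\langle U,Y\rangle_T\ge\sum_i\nu_i\|(DV)_i\|_T^2+\bar\delta,
\]
where $\bar\delta:=\sum_i\delta_i$. Hence
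\begin{equation}\label{eq:energy}
\int_0^TQ(V(t))\,dt\le\|V\|_T\|D^\top W\|_T+|\bar\delta| .
\end{equation}
If $\mu(\cE)>0$, the left side is at least $\kappa\|V\|_T^2$ with $\kappa:=\mu(\cE)/\max_ea_e$. Therefore
\[
\|V\|_T\le\kappa^{-1}\|D^\top W\|_T+(|\bar\delta|/\kappa)^{1/2}.
\]
Together with $\|D^\top Y\|_T\le\|V\|_T/\min_e\underline a_e+\|D^\top W\|_T$, this proves \eqref{eq:io}.

Now let $\mu(\cE)\le0$, and put $M_c:=A^{-1}+D^\top(\Psi+cI)D$. This matrix is positive definite for large $c$ but not for $c=0$. So there is a largest $c\ge0$ for which $M_c$ is singular. Fix this $c$ and a vector $v\ne0$ with $M_cv=0$. Take $\phi_e(x)=a_ex$ and the systems
\[
\dot x_i=-x_i+u_i,\qquad y_i=(\nu_i+c+1)u_i-x_i,
\]
with $x(0)=-Dv$. They are IFP with indices $\nu_i$, because
\[
u_iy_i-\nu_iu_i^2=cu_i^2+(u_i-x_i)^2+x_i\dot x_i .
\]
The loop equation is $M_{c+1}V=D^\top(W-x)$, so the network is well posed. For $W=0$ its solution is $V\equiv v$ and $U\equiv x\equiv-Dv$. Then $\|D^\top Y\|_T=\sqrt T\,|A^{-1}v|$ is unbounded, and \eqref{eq:io} fails.
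\end{proof}

\subsection{A closed-form condition for arbitrary interfaces}\label{sec:closed}

Let $n_i$ and $h_i$ be the numbers of internal edges and of interface links at node $i$. For $e=(i,j)\in\cE_0$, define
\[
m_e:=\frac1{a_e}+\nu_i+\nu_j-(n_i-1)|\nu_i|-(n_j-1)|\nu_j| ,
\]
and let $b_e\in\{0,1,2\}$ count the boundary nodes among the ends of $e$. The edgewise condition of \cite{su2025,su2026} is $m_e>0$.

\begin{theorem}\label{thm:closed}
Suppose that $m_e>0$ for all $e\in\cE_0$, and assign to each boundary node $p$ the effective index
\[
\hat\nu_p:=\nu_p-\nu_p^2\sum_{e\in\cE_0,\ e\ni p}\frac{b_e}{m_e}.
\]
Then the interconnection achieves robust IO consensus if, for all $(p,q)\in\cI$,
\begin{equation}\label{eq:closed}
\frac1{a_{pq}}+\hat\nu_p+\hat\nu_q-(h_p-1)|\hat\nu_p|-(h_q-1)|\hat\nu_q|>0 .
\end{equation}
\end{theorem}

\begin{proof}
For $x\in\mathbb R^n$, the cross terms of $(\one^\top x)^2$ sum to at most $(n-1)|x|^2$ in absolute value. Hence, for any real $\nu$,
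\begin{equation}\label{eq:cross}
\nu(\one^\top x)^2\ge\big(\nu-(n-1)|\nu|\big)|x|^2 .
\end{equation}
Fix $v\ne0$. Let $x_i$ list the numbers $D_{ie}v_e$ over the internal edges at $i$, and put $z_i:=\sum_{f\in\cI}D_{if}v_f$. Expand $(Dv)_i^2=(\one^\top x_i+z_i)^2$ and apply \eqref{eq:cross} to $x_i$. This gives
\begin{align}
Q(v)\ge{}&\sum_{f\in\cI}\frac{v_f^2}{a_f}+\sum_{e\in\cE_0}m_ev_e^2\nonumber\\
&+\sum_p\big(2\nu_pz_p\one^\top x_p+\nu_pz_p^2\big),\label{eq:split}
\end{align}
where $p$ runs over the boundary nodes. If $v$ vanishes on $\cI$, the right side is positive. Otherwise, share $m_ev_e^2$ equally among the boundary ends of $e$, if it has any, and use
\[
\frac{m_e}{b_e}v_e^2+2\nu_pz_pD_{pe}v_e\ge-\frac{b_e}{m_e}\nu_p^2z_p^2 .
\]
We obtain $Q(v)\ge\sum_{f\in\cI}v_f^2/a_f+\sum_p\hat\nu_pz_p^2$. Each $z_p$ is a sum of $h_p$ terms, so \eqref{eq:cross} and \eqref{eq:closed} make this expression positive. Thus $\mu(\cE)>0$, and Proposition~\ref{prop:exact} applies.
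\end{proof}

\begin{remark}
Theorem~\ref{thm:closed} contains \cite[Theorem~2]{su2026}. There $S=2$, no internal edge joins two boundary nodes, and each boundary node carries one link (the last point is implicit in the proof). So $b_e\le1$ and $h_p=1$. Put $\gamma_p:=\min_{e\ni p}m_e/|\nu_p|$ and $\gamma_{pq}:=\min\{\gamma_p,\gamma_q\}$. The interface condition of \cite{su2026} reads
\[
\frac1{a_{pq}}+\nu_p+\nu_q>\frac{n_p|\nu_p|+n_q|\nu_q|}{\gamma_{pq}} .
\]
It implies \eqref{eq:closed}, since $\hat\nu_p\ge\nu_p-n_p|\nu_p|/\gamma_{pq}$ and likewise for $q$. Section~\ref{sec:example} shows that the converse fails.
\end{remark}

\subsection{Ball tests with vanishing conservatism}\label{sec:ball}

Condition \eqref{eq:closed} can still refuse interconnections with a substantial margin. We therefore let each link compute the margin of its own ball. Define
\[
\mu_r:=\min\Big\{\min_{1\le s\le S}\mu(\cE_s),\ \min_{f\in\cI}\mu(\cB_r(f))\Big\}.
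\]
With $\bar a_i:=\sum_{e\ni i}a_e$, also define
\begin{equation}\label{eq:beta}
\beta:=\max_{(i,j)\in\cE}\big(\nu_i^+\bar a_i+\nu_j^+\bar a_j\big).
\end{equation}
Note that $\beta=0$ when all indices are non-positive.

\begin{theorem}\label{thm:ball}
Consider any number of subnetworks, with indices of any sign, joined by an interface $\cI$ whose overlap at radius $r\ge3$ is at most $k$. The choice $k=|\cI|$ is always allowed. With $\omega=\omega(r,k)$,
\begin{equation}\label{eq:main}
\frac{\mu_r-(1+\beta)\omega}{1-\omega}\le\mu(\cE)\le\mu_r .
\end{equation}
In particular, the interconnection achieves robust IO consensus if
\begin{equation}\label{eq:test}
\mu_r>(1+\beta)\,\omega(r,k),
\end{equation}
and \eqref{eq:test} holds whenever $\mu(\cE)>(1+\beta)\,\omega(r,k)$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:main} is monotonicity of the margin. For the lower bound, we split an arbitrary $v\in\mathbb R^{\cE}$ into pieces, each supported in $\cE_0$ or in one ball.

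First, we pass from the node vectors of Lemma~\ref{lem:partition} to edge vectors. Add one new coordinate for each edge $e$, with basis vector $\zeta_e$, and extend every $\xi_i$ by zeros. For $e=(i,j)$, let $t_e:=\xi_i^\top\xi_j$ and
\[
\chi_e:=\frac{\sqrt{1-\omega}}{1+t_e}(\xi_i+\xi_j)+\Big(1-\frac{2(1-\omega)}{1+t_e}\Big)^{1/2}\zeta_e .
\]
The square root is real because $1+t_e\ge2(1-\omega)$. Since $|\xi_i+\xi_j|^2=2(1+t_e)$,
\begin{equation}\label{eq:angle}
|\chi_e|=1,\qquad\chi_e^\top\xi_i=\chi_e^\top\xi_j=\sqrt{1-\omega}.
\end{equation}

For each coordinate $c$, define $v^c\in\mathbb R^\cE$ by $v^c_e:=\chi_e(c)v_e$. By Lemma~\ref{lem:partition}, $v^0$ is supported in $\cE_0$, and $v^f$ is supported in $\cB_r(f)$ for $f\in\cI$. Each remaining piece is supported on a single edge, which is internal or lies in its own ball. As $\mu(\cE_0)=\min_s\mu(\cE_s)$, every piece satisfies $Q(v^c)\ge\mu_r|v^c|_a^2$. Summing over $c$ and using $|\chi_e|=1$ yields
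\begin{equation}\label{eq:sum}
\mu_r|v|_a^2\le|v|_a^2+\sum_i\nu_i\Big|\sum_{e\ni i}D_{ie}v_e\chi_e\Big|^2 .
\end{equation}

Next, fix a node $i$. By \eqref{eq:angle}, for every $e\ni i$ we can write $\chi_e=\sqrt{1-\omega}\,\xi_i+\psi_{ie}$ with $\psi_{ie}\perp\xi_i$ and $|\psi_{ie}|^2=\omega$. Consequently,
\[
\Big|\sum_{e\ni i}D_{ie}v_e\chi_e\Big|^2=(1-\omega)(Dv)_i^2+R_i ,
\]
where $R_i:=|\sum_{e\ni i}D_{ie}v_e\psi_{ie}|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
0\le R_i\le\omega\Big(\sum_{e\ni i}|v_e|\Big)^2\le\omega\,\bar a_i\sum_{e\ni i}\frac{v_e^2}{a_e}.
\]
Thus $\sum_i\nu_iR_i\le\omega\beta|v|_a^2$, and \eqref{eq:sum} becomes
\begin{align*}
\mu_r|v|_a^2&\le|v|_a^2+(1-\omega)\big(Q(v)-|v|_a^2\big)+\omega\beta|v|_a^2\\
&=(1-\omega)Q(v)+(1+\beta)\omega|v|_a^2 .
\end{align*}
This proves \eqref{eq:main}. The remaining claims follow from \eqref{eq:main} and Proposition~\ref{prop:exact}.
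\end{proof}

\begin{remark}
The test uses one number from each subnetwork, namely a lower bound on its margin, which can be found before any connection is made. For example, \eqref{eq:split} gives $\mu(\cE_s)\ge\min_{e\in\cE_s}a_em_e$. At a fixed radius, \eqref{eq:test} can fail although Theorem~\ref{thm:closed} applies. However, $\omega(r,|\cI|)\to0$ as $r\to\infty$, so robust IO consensus holds if and only if \eqref{eq:test} holds for some $r$. For non-positive indices and margin $\mu(\cE)\ge\eta>0$, any
\[
r>2+\frac{\ln|\cI|+4}{4\sqrt\eta}
\]
will do, regardless of the sizes, degrees and gains of the subnetworks.
\end{remark}

Applying \eqref{eq:main} after each of many connections would lose some margin every time. Doubling the radius avoids this. Fix the subnetworks and a finite stock of interface links with their couplings. Starting from the empty interface, links are inserted one at a time and removed at will, with finitely many operations in each bounded time interval. The graph may be disconnected at times.

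\begin{corollary}\label{cor:repeat}
Suppose that, in every configuration, the overlap at radius $r\ge3$ is at most $k$ and the quantity \eqref{eq:beta} is at most $\bar\beta$. Let every subnetwork have margin at least $\eta>(1+\bar\beta)\omega(r,k)$. Suppose that a link $f$ is inserted only if $\mu(\cB_{2r}(f))\ge\eta$ in the resulting graph. Then every configuration has margin at least $\eta-(1+\bar\beta)\omega(r,k)$. Moreover, \eqref{eq:io} holds with $D$ replaced by the current incidence matrix $D(t)$, with $\rho$ and $\sigma$ independent of the sequence and timing of the operations.
\end{corollary}

\begin{proof}
Take a configuration and a link $f$ in it. Among the interface links in $\cB_r(f)$, let $f'$ be the one inserted most recently. All edges of $\cB_r(f)$ were present just after that insertion. Each of them has an end joined to an end of $f$ by at most $r-1$ edges of $\cB_r(f)$, and hence an end within $2r-1$ hops of $f'$. So they all belonged to the ball $\cB_{2r}(f')$ that was tested, and $\mu(\cB_r(f))\ge\eta$.

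The margin bound is immediate for the empty interface. Otherwise it follows from \eqref{eq:main}, whose proof does not use connectedness. Finally, set $V_e(t)=0$ while $e$ is absent. Then \eqref{eq:energy} holds with $D(t)$, and the proof of Proposition~\ref{prop:exact} applies with the uniform margin just obtained.
\end{proof}

\subsection{Optimality among all local tests}\label{sec:lower}

In this subsection, an \emph{instance} is an interconnection with non-positive indices and at most $k$ interface links. The \emph{view} of a link $f$ consists of $f$, the edges of $\cB_r(f)$ with their gains, and the names, indices and subnetwork labels of their ends. A \emph{rule of radius $r$} is an arbitrary function from views to $\{\text{accept},\text{reject}\}$. It \emph{admits} an instance if it accepts the view of every interface link.

\begin{definition}
A rule has \emph{tolerance} $\eta>0$ if, among the instances whose subnetworks all have margin at least $\eta$,
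\begin{enumerate}
\item it admits only instances that achieve robust IO consensus;
\item it admits every instance with $\mu(\cE)\ge\eta$.
\end{enumerate}
The infimum of the tolerances attained by rules of radius $r$ is denoted by $\eta^*(r,k)$.
\end{definition}

A rule with tolerance $\eta$ also has every larger tolerance. No limit is placed on the computation that a rule performs.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $r\ge3$ and $k\ge1$,
\begin{equation}\label{eq:order}
c_0\,\omega(r,k)\le\eta^*(r,k)\le\omega(r,k).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $k\to\infty$ and $(\ln k)/r\to0$, then
\[
\liminf\frac{\eta^*(r,k)}{\omega(r,k)}\ge\Big(\frac{2\arcsin(1/3)}{\ln2}\Big)^2>0.96 .
\]
\item If $d\ge3$ is a fixed integer and $k=r(d-1)^r$, then $\eta^*(r,k)$ and $\omega(r,k)$ both tend to $\frac12-\frac{\sqrt{d-1}}d$ as $r\to\infty$.
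\end{enumerate}
The lower bounds hold even if only instances with two subnetworks are considered.
\end{theorem}

\begin{proof}
For $\eta>\omega(r,k)$, the rule that accepts when $\mu(\cB_r(f))\ge\eta$ has tolerance $\eta$ by Theorem~\ref{thm:ball}. This is the upper bound.

To exclude a tolerance $\eta$, we construct an instance with $\mu(\cE)\le0$ and subnetwork margins at least $\eta$, such that each of its views also occurs in some instance of margin at least $\eta$. A rule with tolerance $\eta$ would have to admit it, contrary to Proposition~\ref{prop:exact}.

\emph{Step 1: a single link.} Let $L:=2r+2$ and $x:=\pi/(4L)$. Join two paths of $L$ nodes end to end, with unit gains and all indices equal to $-1/(4\cos^2x)$. The largest Laplacian eigenvalue of a path with $n$ nodes is $4\cos^2(\pi/(2n))$. Hence the joined path has margin $0$, while a path of $L$ nodes has margin
\[
1-\frac{\cos^22x}{\cos^2x}=\frac{\sin x\sin3x}{\cos^2x}\ge\sin^2x\ge\frac1{16(r+1)^2}.
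\]
The ball around the link is also a path of $L$ nodes. Taken by itself, it is an instance with the same view. Therefore
\begin{equation}\label{eq:path}
\eta^*(r,k)\ge\frac1{16(r+1)^2}.
\end{equation}

Steps 2 and 3 prove a second bound. Let $d\ge3$, let $\ell\ge1$ be odd, let $k\ge d^2$, and put $\tau_d:=\arccos(2\sqrt{d-1}/d)$. We claim that
\begin{equation}\label{eq:raman}
\eta^*(r,k)\ge\Big(1-\frac{4d(d-1)^{r/\ell}}k\Big)\sin^2\frac{\tau_d}{2\ell}.
\end{equation}

\emph{Step 2: a graph of margin zero whose small edge sets have positive margin.} For each $n=2^jd$, $j\ge0$, there is a simple connected $d$-regular bipartite graph with $n$ nodes on each side whose adjacency eigenvalues other than $\pm d$ lie in $[-2\sqrt{d-1},2\sqrt{d-1}]$. These graphs are obtained in \cite[Theorem~5.5 and its proof]{mss} by repeated $2$-lifts of $K_{d,d}$. Choose one, $\cR$, with $k/(2d)<n\le k/d$.

Replace each edge of $\cR$ by a path of $\ell$ edges. The resulting graph is connected and bipartite, and has $N:=dn\ell$ edges. Give it unit gains and indices $\nu_i=-1/(2\deg i)$, and orient all edges from one colour class to the other. If $B$ is its unsigned incidence matrix and $\Gamma$ its degree matrix, then
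\[
Q(v)=v^\top\big(I-\tfrac12B^\top\Gamma^{-1}B\big)v,\qquad Q(\one)=0 .
\]
The non-zero eigenvalues of $\frac12B^\top\Gamma^{-1}B$, with multiplicities, are those of $\frac12\Gamma^{-1}BB^\top=\frac12(I+P)$, where $P$ is the transition matrix of the simple random walk. The largest is $1$ and is simple.

We show that $P$ has no eigenvalue $\cos t$ with $0<t<\tau_d/\ell$, by the standard computation for subdivided graphs (cf.\ \cite{below}). Suppose that $y$ is such an eigenvector. On the path replacing the edge $(i,j)$ of $\cR$, its value $s$ steps from $i$ must be
\[
\frac{y_i\sin((\ell-s)t)+y_j\sin(st)}{\sin(\ell t)} .
\]
So $y$ does not vanish on all nodes of $\cR$. The eigenvalue equation at a node $i$ of $\cR$ now reads $\sum_{j}y_j=d\cos(\ell t)\,y_i$, with the sum over the neighbours of $i$ in $\cR$. This is impossible, since $2\sqrt{d-1}<d\cos(\ell t)<d$.

With $\lambda:=\sin^2(\tau_d/(2\ell))$, it follows that
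\[
Q(v)\ge\lambda\big(|v|^2-(\one^\top v)^2/N\big).
\]
By the Cauchy--Schwarz inequality, every edge set $\cF$ satisfies
\begin{equation}\label{eq:small}
\mu(\cF)\ge\lambda\,(1-|\cF|/N).
\end{equation}

\emph{Step 3: the interface.} Declare the middle edge of each of the $dn\le k$ paths to be an interface link. Deleting these links leaves $2n$ trees, one centred at each node of $\cR$. For a link $f$, let $\cF_f$ consist of all tree edges and of the interface links in $\cB_r(f)$.

If two edges of $\cR$ are at distance $j\ge1$ in its line graph, the nearest ends of their middle links are $j\ell-1$ hops apart. Hence the links in $\cB_r(f)$ touch at most
\[
2\sum_{j=0}^{\lfloor r/\ell\rfloor}(d-1)^j\le4(d-1)^{r/\ell}
\]
trees. Counting half of each incident link, a tree accounts for at most $d\ell/2$ edges. Each connected component of $\cF_f$ therefore contains at most a fraction $2(d-1)^{r/\ell}/n\le4d(d-1)^{r/\ell}/k$ of the $N$ edges. Applying \eqref{eq:small} to each component shows that $\mu(\cF_f)$ is at least the right side of \eqref{eq:raman}. We may assume that this is positive. Let $\eta>0$ be any smaller number.

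To obtain two connected subnetworks, order the tree centres on each side of $\cR$, and join consecutive centres by new paths of $r+1$ edges. Give the new nodes index $0$ and the new edges gain $\varepsilon$, and keep all other data. The new paths are too long to change which interface links lie in a ball. By \eqref{eq:eig}, the margin of $\cF_f$ together with the new edges tends to $\min\{\mu(\cF_f),1\}>\eta$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so that this margin exceeds $\eta$ for every $f$.

Both subnetworks now have margin at least $\eta$. The full instance has margin at most $0$, because it contains the graph of Step~2. For each $f$, deleting the interface links outside $\cB_r(f)$ preserves the view of $f$ and leaves a connected instance of margin at least $\eta$. So no rule has tolerance $\eta$, and \eqref{eq:raman} follows.

\emph{Step 4: choice of parameters.} For $k<576$, the lower bound in \eqref{eq:order} follows from \eqref{eq:path} and \eqref{eq:omegabound}. For $k\ge576$, take $d=3$ and the least odd $\ell\ge2r/\log_2k$. The first factor in \eqref{eq:raman} is at least $1-12/\sqrt k\ge1/2$, and $\ell\le2+2r/\log_2k$. Thus $\eta^*(r,k)$ is at least an absolute constant times $\min\{1,\ln^2k/r^2\}$. By \eqref{eq:omegabound}, this proves \eqref{eq:order}.

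For part 1), take $d=3$, so that $\tau_3=\arcsin(1/3)$, and the least odd $\ell\ge r/\log_2(k/\ln k)$. The first factor in \eqref{eq:raman} tends to $1$, and $\ell\sim r\ln2/\ln k\to\infty$. The right side of \eqref{eq:raman} is then asymptotic to $\tau_3^2\ln^2k/(4r^2\ln^22)$, whereas $\omega(r,k)\sim\ln^2k/(16r^2)$.

For part 2), take $\ell=1$. The right side of \eqref{eq:raman} tends to $\sin^2(\tau_d/2)=\frac12-\sqrt{d-1}/d$. In \eqref{eq:omega} we have $\theta\to\frac12\ln(d-1)$, so $\omega(r,k)$ has the same limit.
\end{proof}

\begin{remark}
All instances in Step~3 have the same two subnetworks. Hence \eqref{eq:raman} persists when each link knows both subnetworks completely: the logarithmic factor comes from not knowing which distant links are present. For $\ell\ge3$, these instances also satisfy the non-adjacency assumption of \cite{su2026}.
\end{remark}

\section{Numerical Example}\label{sec:example}

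We first revisit the example of \cite{su2026}. Its subnetworks have nodes $1,\dots,4$ and $5,6,7$, with
\[
\nu=-(0.45,\,0.60,\,0.63,\,0.65,\,0.40,\,0.54,\,0.51).
\]
The internal gains are $a_{12}=0.40$, $a_{23}=0.32$, $a_{24}=0.30$, $a_{34}=0.35$, $a_{56}=0.60$ and $a_{67}=0.55$, and the links are $(1,5)$ and $(4,7)$. To three decimals, the condition of \cite{su2026} requires $a_{15}<0.374$ and $a_{47}<0.161$. The effective indices are
\[
(\hat\nu_1,\hat\nu_5,\hat\nu_4,\hat\nu_7)\approx-(1.260,\,1.257,\,3.883,\,1.650),
\]
so Theorem~\ref{thm:closed} raises these limits to about $0.397$ and $0.181$.

Next, take four rings of the same even length, with all indices $-1$ and internal gains $0.05$. At each position, join the four corresponding nodes pairwise by links of gain $b$. Every node is a boundary node, so \cite[Theorem~2]{su2026} does not apply. The graph is the Cartesian product of a ring and $K_4$, and its largest weighted Laplacian eigenvalue is $0.2+4b$. Hence $\mu(\cE)=0.8-4b$.

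In Theorem~\ref{thm:closed} we have $m_e=16$, $\hat\nu_p=-1.25$ and $h_p=3$. In Theorem~\ref{thm:ball}, an edge lies in balls from at most $2r$ positions, each with six links. We may thus take $k=12r$ for every ring length, and \eqref{eq:test} holds whenever $0.8-4b>\omega(r,12r)$. Table~\ref{tab} lists the resulting ranges.

\begin{table}[ht]
\centering
\caption{Interface gains certified for every even ring length}
\label{tab}
\begin{tabular}{lc}
\toprule
Test & Range\\
\midrule
Edgewise condition \cite{su2025} on the whole graph & $b<0.1$\\
Theorem~\ref{thm:closed} & $b<2/15$\\
Theorem~\ref{thm:ball}, $r=10$ ($\omega<0.067$) & $b\le0.183$\\
Theorem~\ref{thm:ball}, $r=20$ ($\omega<0.017$) & $b\le0.195$\\
Exact range (Proposition~\ref{prop:exact}) & $b<0.2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We gave interface conditions for IO consensus of undirected IFP networks that apply to any number of subnetworks and any interface. The closed-form condition contains the network theorem of \cite{su2026}. The ball test approaches the exact condition at an explicit rate, and at twice the radius it supports repeated plugging and unplugging. For non-positive indices its tolerance is optimal up to an absolute constant at every radius $r\ge3$, and it is asymptotically optimal along the families in part 2) of Theorem~\ref{thm:lower}.

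Two questions remain open. The first is the gap of under four per cent in part 1) of that theorem. The second is the best dependence on positive indices, for which we have only the upper bound with the factor $1+\beta$.

\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:partition}.} Let $\theta$ be as in \eqref{eq:omega}, and put
\[
c:=\cosh\tfrac\theta2,\quad r_0:=\big\lceil\tfrac12+\tfrac{0.9}\theta\big\rceil,\quad r_1:=r-r_0 .
\]
Then $\theta(r_0-\frac12)\ge0.9$ and
\[
\theta(r_1-\tfrac12)>\theta(r-2)-0.9=\tfrac12\ln k+1.1 .
\]
In particular, $r_0$ and $r_1$ are positive integers. For $x\ge0$ we have $\sinh(x+\theta/2)\ge c\sinh x$ and $\sinh^2x\ge e^{2x}/4-1/2$. As $\sinh0.9>1$ and $e^{2.2}>8$, it follows that
\begin{equation}\label{eq:heights}
\sinh^2(\theta r_0)\ge c^2,\qquad\sinh^2(\theta r_1)\ge(2k-1)c^2 .
\end{equation}

Write $\dist(i,\cI):=\min_{f\in\cI}\dist(i,f)$, and define
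\begin{align*}
g_i(0)&:=\sqrt k\,\sinh\big(\theta\min\{\dist(i,\cI),r_0\}\big),\\
g_i(f)&:=\sinh\big(\theta\min\{(r-\dist(i,f))^+,r_1\}\big).
\end{align*}
If $\dist(i,\cI)>0$ then $g_i(0)>0$, and otherwise $g_i(f)>0$ for some $f$. So $\xi_i:=g_i/|g_i|$ is well defined, and it satisfies 1) and 2).

To prove 3), let $\Delta(x,y):=x^2+y^2-2xy\cosh\theta$ and $\kappa:=2(\cosh\theta-1)$. Then $\Delta(x,x)=-\kappa x^2$. Writing $\Delta(x,y)=(y-x\cosh\theta)^2-x^2\sinh^2\theta$, we also find
\[
\Delta\big(\sinh s,\sinh(s+\theta)\big)=\sinh^2\theta=\kappa c^2 .
\]
Fix an edge $(i,j)$, and let $\Sigma$ be the sum of $\Delta$ over all pairs of corresponding coordinates of $g_i$ and $g_j$. In each coordinate, the integers multiplying $\theta$ at $i$ and $j$ differ by at most one. Hence coordinate $0$ contributes at most $k\kappa c^2$. A coordinate $f$ contributes at most $\kappa c^2$, and it contributes zero unless $(i,j)\in\cB_r(f)$, which happens for at most $k$ links $f$. There are two cases.

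Suppose that $i$ and $j$ are both at distance at least $r_0$ from $\cI$. Then coordinate $0$ contributes $-k\kappa\sinh^2(\theta r_0)\le-k\kappa c^2$ by \eqref{eq:heights}, and so $\Sigma\le0$.

Otherwise, one of $i,j$ is within distance $r_0-1$ of some link $f$. Then $(i,j)\in\cB_r(f)$, and both ends are within distance $r_0$ of $f$. Thus $g_i(f)=g_j(f)=\sinh(\theta r_1)$, and this coordinate contributes at most $-(2k-1)\kappa c^2$. The other coordinates contribute at most $k\kappa c^2+(k-1)\kappa c^2$ in total, so again $\Sigma\le0$.

In both cases,
\[
2\cosh\theta\;g_i^\top g_j\ge|g_i|^2+|g_j|^2\ge2|g_i||g_j| .
\]
Therefore $\xi_i^\top\xi_j\ge1/\cosh\theta=1-2\omega(r,k)$.\hfill$\blacksquare$

\end{document}
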